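# Exact Low-Rank Tensor Completion via Nonconvex ADMM with a Geometrically Increasing Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex regularizers for low-tubal-rank tensor completion are often minimized by the alternating direction method of multipliers, with a penalty that is multiplied by $\mu>1$ at every step. Wang, So and Zoubir showed that the limit points of their algorithm are stationary, which leaves open whether the missing entries are recovered. We prove exact recovery for the unchanged algorithm when $\mu(1-p)<1$, where $p$ is the sampling rate. With high probability, the whole sequence converges linearly to the true tensor, and no thresholded iterate exceeds the true rank. For well-conditioned $n\times n\times n_3$ tensors with random singular subspaces and fixed $p$, the tubal rank may be of order $n/\log(nn_3)$. A smaller range of ranks is covered for all incoherent tensors. We also show that $\mu(1-p)=1$ is the exact threshold for stable convergence with this rank property.

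## I. Introduction

Low-rank tensor completion (LRTC) is the task of filling in a partially observed multiway array that has few degrees of freedom. The tubal rank, which comes from the tensor singular value decomposition [2], is a widely used model for images and videos. Minimizing the tensor nuclear norm (TNN) recovers an incoherent $n\times n\times n_3$ tensor of tubal rank $r$ from $O(rnn_3\log^2(nn_3))$ entries [3], [4]. The bound in [5] for alternating minimization is quadratic in $r$. For matrices, optimal or nearly optimal sample sizes were recently obtained for specially designed nonconvex methods [6], [7] and for the nuclear norm [8].

Much less is known about the solver that is common in practice, namely the alternating direction method of multipliers (ADMM) with penalties $\rho_t=\rho_0\mu^t$. Even for the convex nuclear norm, the optimality theorem of Lin *et al.* [9] assumes $\sum_t1/\rho_t=\infty$. Their growth factor for matrix completion is fitted to the sampling rate by regression.

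Wang *et al.* [1] construct nonconvex regularizers with closed-form thresholding operators and minimize them by this ADMM. Their main theorem [1, Theorem 2] states that the iterates are bounded, that the increments and the residual vanish, and that limit points satisfy the Karush–Kuhn–Tucker (KKT) conditions. A recent analysis of a related scheme also ends with a KKT statement [10]. Such results do not identify the limit. To our knowledge, no exact recovery guarantee has been published for the algorithm of [1].

The contributions of this paper are as follows.

(i) We strengthen stationarity of limit points to **linear convergence to the true tensor**. The algorithm keeps its initialization, is not given the rank, and uses the same samples at every step.

(ii) For random singular subspaces and a fixed sampling rate, the admissible rank is within one logarithm of the largest possible order. This includes the synthetic model of [1].

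(iii) For arbitrary incoherent tensors, we allow polynomially small sampling rates and discontinuous thresholding rules. For moderate $\mu$, the dependence on the condition number is polylogarithmic.

(iv) We identify $1/(1-p)$ as the critical value of $\mu$ for stable convergence without rank overshoot.

The matrix results [6]–[8] concern other methods and reach much smaller sampling rates. We do not improve their sample sizes.

Section II gives the notation and the algorithm. Section III develops the deterministic estimates, and Section IV states the main theorems. Examples and conclusions follow in Sections V and VI. The proofs are in the appendices.

## II. Preliminaries

### A. Notations

Put $n=\max\{n_1,n_2\}$ and $\ell=\log(2nn_3)$. A real tensor $A$ is identified with the block-diagonal matrix $\bar A$ whose blocks $\bar A_k$ are the frontal slices of $\mathrm{fft}(A,[\,],3)$. Thus $AB$ is the t-product and $A^*$ is the tensor transpose. The multi-rank is the vector of ranks of the $\bar A_k$, and the tubal rank is its largest entry.

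We write $\|A\|$ and $|A|$ for the spectral and Frobenius norms of $\bar A$. The entrywise norms of $A$ are $\|A\|_F=|A|/\sqrt{n_3}$ and $\|A\|_\infty$. Set $\|A\|_{\rm row}=\max_i\|A(i,:,:)\|_F$ and $\|A\|_{\rm col}=\|A^*\|_{\rm row}$. Then
$$\|AB\|_{\rm row}\le\|A\|_{\rm row}\|B\|,\qquad \|AB\|_\infty\le\|A\|_{\rm row}\|B\|_{\rm col}.$$
For a function with $h(0)=0$, the tensor $h(A)$ is obtained by applying $h$ to the singular values of $\bar A$.

The unknown tensor $X\in\mathbb R^{n_1\times n_2\times n_3}$ is nonzero, with multi-rank $(r_k)$ and $r_k\le r$. Its least nonzero singular value is $\sigma_{\min}$, and $\kappa=\|X\|/\sigma_{\min}$. Let $Q_1,Q_2$ be the projectors onto its column and row spaces, and let $Q_i^\perp=I-Q_i$. Define
$$\mathcal T^\perp A=Q_1^\perp AQ_2^\perp,\qquad \mathcal TA=A-\mathcal T^\perp A.$$
The range of $\mathcal T$ is the tangent space $T$.

Each entry belongs to the observed set $\Omega$ independently with probability $p\in(0,1)$. The operator $\Pi$ zeroes the entries outside $\Omega$. Put $\Pi^c=\mathrm{Id}-\Pi$ and $\mathcal G=\Pi-p\,\mathrm{Id}$.

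### B. Preliminary Definitions

**Definition 1 (Bias function).** A bias function is a map $\psi:[0,\infty)\to[0,1]$ with $\psi(x)=x$ for $x\le1$. Its thresholding operator at level $\lambda$ is $x\mapsto x-\lambda\psi(x/\lambda)$. It is *regular* if it is Lipschitz and, for some $L\ge1$ and $a\in(0,1]$, we have $|\psi'(x)|\le Lx^{-1-a}$ for almost all $x>1$.

Every nondecreasing loss $\phi$ in the framework of [1, Proposition 1] gives the bias function $\psi(x)=\phi'(\lambda x)/\lambda$.

**Definition 2 (Data models).** The tensor $X$ is *$\nu$-incoherent* if $\|Q_i\|_{\rm row}^2\le\nu r/n$ for $i=1,2$. It follows the *random model* if $X=U\Sigma V^*$, where $\Sigma\in\mathbb R^{r\times r\times n_3}$ is fixed and $U,V$ are the polar factors of standard Gaussian tensors $g_i\in\mathbb R^{n_i\times r\times n_3}$. Here $g_1,g_2,\Omega$ are independent.

We use the following standard facts, in which $g,g'$ are independent standard Gaussian vectors.

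- **Matrix Bernstein inequality [18].** Let $Y_i$ be independent centered $d_1\times d_2$ matrices with $\|Y_i\|\le R$ and $\|\sum\mathbb EY_iY_i^*\|,\|\sum\mathbb EY_i^*Y_i\|\le v$. Then $\mathbb P(\|\sum Y_i\|\ge x)\le(d_1+d_2)e^{-x^2/(2v+2Rx/3)}$.
- **Gaussian concentration [19].** A real 1-Lipschitz function of $g$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. For an absolute constant $c$, the singular values of a standard real or complex Gaussian $m\times r$ matrix lie in $\sqrt m\pm c(\sqrt r+x)$ with probability at least $1-2e^{-x^2}$.
- **Maurey–Pisier inequality [17].** A locally Lipschitz map $f$ of polynomial growth into a finite-dimensional normed space satisfies $\mathbb E\|f(g)-\mathbb Ef(g)\|\le\frac\pi2\mathbb E\|\mathrm df(g)g'\|$.
- **Kirszbraun's theorem [20].** A Lipschitz map from a subset of a Euclidean space into another Euclidean space extends to the whole space with the same constant.

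### C. Related Works

Algorithm 3 of [1] starts from $M_0=\Pi X$ and $P_0=0$. With $\rho_t=\rho_0\mu^t$ and without its stopping rule, it reads
$$\begin{aligned}
E_{t+1}&=\Pi^c(P_t/\rho_t-M_t), & Z_t&=\rho_t(\Pi X-E_{t+1})+P_t,\\
M_{t+1}&=(Z_t-\psi(Z_t))/\rho_t, & P_{t+1}&=P_t+\rho_t(\Pi X-M_{t+1}-E_{t+1}).
\end{aligned}\tag{1}$$
Substitution gives
$$P_{t+1}=\psi(Z_t),\qquad Z_t=\Pi(\rho_tX+P_t)+\rho_t\Pi^cM_t.\tag{2}$$
Since $\|P_{t+1}\|\le1$, it follows that
$$|\Pi^c(M_{t+1}-M_t)|=|\Pi^cP_{t+1}|/\rho_t\le\sqrt{nn_3}/\rho_t.\tag{3}$$
The unobserved entries can therefore travel only a bounded distance. If $\rho_0|\Pi^cX|$ is large, they stop short of the truth. Any recovery theorem must therefore restrict $\rho_0$ relative to the scale of $X$.

## III. Framework to Control the Iterates

Assume that
$$\theta:=\mu(1-p)<1.$$
Let $\Lambda\ge2$ be an upper bound for
$$\frac1p,\quad\mu,\quad\frac1{\mu-1},\quad\frac1{1-\theta},\quad\frac n{n_1},\quad\frac n{n_2},\quad\rho_0\|X\|,\quad\kappa.\tag{4}$$
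**If $\theta\le1-p/2$, the last entry of (4) may be replaced by $\log\kappa$.**

The letter $c$ denotes absolute constants, and $x\lesssim y$ means $x\le\Lambda^cy$. Unless stated otherwise, constants written as $C$ or $O(\cdot)$ depend only on $\Lambda,L,a$. Tensor-valued $O(\cdot)$ terms are measured in $|\cdot|$.

### A. Reduction to a Heavy-Ball Recursion

Define the scaled errors and their sums by
$$D_t=Z_t-\rho_tX,\quad F_t=\rho_t(M_{t+1}-X),\quad S_t=S_{t-1}+F_t,\quad B_t=S_{t-1}+\mu F_{t-1}.$$
The initial values are $S_{-1}=0$ and $F_{-1}=-S_{-2}=-\rho_0X/\mu$.

By (2), $F_t=D_t-P_{t+1}$ and $D_t=\Pi P_t+\mu\Pi^cF_{t-1}$. Hence $\Pi P_t=-\Pi S_{t-1}$, and
$$D_t=\mu\Pi^cF_{t-1}-\Pi S_{t-1}=\theta F_{t-1}-pS_{t-1}-N_t,\qquad N_t:=\mathcal GB_t.\tag{5}$$
Put $(\mathcal Lz)_t=z_t-(1+\theta-p)z_{t-1}+\theta z_{t-2}$. Then
$$(\mathcal LS)_t=-N_t-P_{t+1}.\tag{6}$$
This is Polyak's heavy-ball recursion [11] with momentum $\theta$, which explains the condition $\theta<1$. Related local computations with principal angles are known for a fixed penalty [12].

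We next remove the initial idle steps. Suppose $\|\mathcal GX\|\le\|X\|$, which will be verified in both data models. While $M_1=\dots=M_t=0$, we have $Z_t=(\rho_0+\dots+\rho_t)\Pi X$. So $M_{t+1}=0$ as long as $2\mu\rho_t\|X\|\le\mu-1$.

In this section and its proofs, we renumber time so that $t=0$ is the first index at which this inequality fails. Then $S_{-1},S_{-2}$ are deterministic multiples of $X$ of norm $\lesssim1$, and $\rho_0\|X\|\gtrsim1$. Consequently,
$$b_t:=\min\{1,(\rho_t\sigma_{\min})^{-1}\}\lesssim\kappa\mu^{-t},\qquad\sum_{t\ge0}b_t\lesssim1+\log\kappa\lesssim1.\tag{7}$$

**Lemma 1.** For $1\le\omega\le\theta^{-1/4}$ and any sequence in a normed space,
$$\max_{\tau\le j\le t}\omega^{j-\tau}\|z_j\|\lesssim\|z_{\tau-1}\|+\|z_{\tau-2}\|+\max_{\tau\le j\le t}\omega^{j-\tau}\|(\mathcal Lz)_j\|.$$

Proof: See Appendix A.

### B. Thresholding Near the True Tensor

Let $K\ge1$. Call $D$ *admissible* at time $t$, with bound $K$, if $\|D\|\le K$ and, for every $k$, slice $k$ of $Z=\rho_tX+D$ has at most $r_k$ singular values above $1$.

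Let $H$ project onto the right singular vectors of $Z$ with singular value above $1$. Then $Z-\psi(Z)=ZJ$, where $0\preceq J\preceq H$ and $J$ has eigenvalues $1-\psi(\sigma)/\sigma$ on these vectors. Put $\chi(x)=(x-\psi(x))/x^2$, with $\chi(0)=0$.

**Lemma 2.** Let $D,D'$ be admissible at time $t$.

(i) We have $\|J-Q_2\|\le4Kb_t$, $\|\chi(Z)\|\le4Kb_t$, and
$$\mathcal T^\perp(D-\psi(Z))=Q_1^\perp D\,\chi(Z)^*DQ_2^\perp.\tag{8}$$

(ii) If $\psi$ is regular, then, with a constant depending only on $K$ and $L$,
$$|\psi(Z)-\psi(Z')-\mathcal T^\perp(D-D')|+|\chi(Z)-\chi(Z')|\le C_{K,L}\,b_t|D-D'|.$$

Proof: See Appendix A.

### C. Rank Control and Stability

The next result reduces recovery to a bound on $N_t$. Keeping a perturbation below a decreasing threshold is an idea also used in robust principal component analysis [13].

**Proposition 1.** There are $1\le K,K_1\lesssim1$ with the following property. Put $\epsilon_*=1/(2K_1)$, and suppose that $\|N_j\|\le\epsilon\le\epsilon_*$ for $0\le j\le t$. Then, for these $j$:

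(i) $\|S_j\|,\|F_j\|,\|D_j\|,\|B_j\|,\|B_{j+1}\|\le K$.

(ii) $\|Q_1^\perp D_j\|,\|D_jQ_2^\perp\|\le K_1\epsilon\le1/2$, and $D_j$ is admissible.

(iii) Every matrix $W$ with $W\bar X=0$ satisfies $|WS_j|\lesssim\max_{0\le i\le j}|WN_iH_i|$.

Proof: See Appendix B.

**Proposition 2.** Assume in addition that $\psi$ is regular and that $\|\mathcal{TGT}\|\le\Lambda^{-c}$ for a sufficiently large $c$.

(i) With $\omega=\min\{\theta^{-1/4},\mu^a\}$, we have $|F_j|\le C\sqrt{nn_3}\,\omega^{-j}$ for $j\le t$.

(ii) Consider a second sequence $\tilde D_j$. Put $\tilde F_j=\tilde D_j-\psi(\rho_jX+\tilde D_j)$, and form $\tilde S_j,\tilde B_j$ from the same initial values $S_{-1},S_{-2}$. Suppose that it satisfies (5) for $0\le j\le t$ up to errors of $|\cdot|$-norm at most $d$. Suppose also that $\tilde D_j$ is admissible with bound $K+1$ for $j<t$. Then
$$|D_j-\tilde D_j|+|S_j-\tilde S_j|\le Cd\qquad(j\le t).$$

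Proof: See Appendix B.

## IV. Recovery Guarantees

### A. Convergence Analysis

**Theorem 1.** Let $1<\mu<1/(1-p)$, and let $\Lambda$ be as in (4). There are an absolute constant $C_0$ and a constant $C_1=C_1(\Lambda,L,a)$ such that the following holds. Assume one of these two conditions.

(a) $X$ is fixed and $\nu$-incoherent, $\psi$ is any bias function (it may change with $t$), and
$$n\ge\Lambda^{C_0}\nu^2r^2n_3\,\ell.$$

(b) $X$ follows the random model, $\psi$ is regular, and
$$n\ge C_1(r+\ell)\,\ell.$$

Then, with probability at least $1-(nn_3)^{-10}$, iteration (1) has the following properties.

(i) For every $t\ge1$, the multi-rank of $M_t$ is at most that of $X$.

(ii) For every $t\ge0$,
$$\|M_{t+1}-X\|\le\Lambda^{C_0}\rho_0^{-1}\mu^{-t}.$$
In particular, $E_t\to-\Pi^cX$ linearly.

(iii) If $\psi$ is fixed and regular, then $P_t$ converges linearly to a tensor $P_\star$ with
$$\Pi^cP_\star=0,\qquad\mathcal TP_\star=\psi(\infty)\,\mathrm{sgn}(X),\qquad\|\mathcal T^\perp P_\star\|\le1/2.$$

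Proof: See Appendices C and D.

Here $\mathrm{sgn}(X)$ replaces the nonzero singular values by $1$. For soft thresholding, (iii) says that the multipliers converge to a strict dual certificate for TNN minimization. When $\psi(\infty)=0$, their limit is normal to the manifold of tensors with the multi-rank of $X$.

### B. Sharpness of the Threshold

At a step $s$, replace $M_s$ by $M_s+A$ with $A\in T$, keep $P_s$, and continue (1). Let $\mathcal R_s$ be the set of $A\in T$ for which the continued sequence converges to $X$ and has multi-rank at most that of $X$ for all $t>s$.

**Theorem 2.** Let $\psi$ be regular.

(i) Under the hypotheses of Theorem 1, and with the same probability, $\mathcal R_s$ is a neighborhood of $0$ in $T$ for all large $s$.

(ii) If $\theta>1$ and $\|\mathcal{TGT}\|<\min\{p,(\theta-1)/\mu\}$, then $\mathcal R_s$ contains at most one point for all large $s$.

Proof: See Appendix E.

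By Lemma 3 below, the norm condition in (ii) holds with high probability once $\nu r\ell/n$ is small in terms of $p$ and $\mu$. Part (ii) does not exclude recovery through iterates of higher rank.

### C. Computational Complexity

By Theorem 1(ii), relative spectral error $\varepsilon$ is reached after at most
$$2+\log_\mu\frac{\Lambda^{C_0}}{\rho_0\|X\|\varepsilon}$$
iterations. By (2), $Z_t-\rho_tM_t$ is supported on $\Omega$. Together with Theorem 1(i), this shows that each step needs at most $r$ singular triplets per slice, and that the state occupies $O(rnn_3+\#\Omega)$ numbers.

## V. Examples

**The regularizers of [1].** For $x>1$, the hybrid ordinary-$\ell_q$, ordinary-Welsch and ordinary-Cauchy regularizers, with the parameters recommended there, have
$$\psi(x)=x^{q-1}\ \ (0<q\le1),\qquad\psi(x)=xe^{(1-x^2)/2},\qquad\psi(x)=\frac{2x}{1+x^2}.$$
All three are regular, so both theorems apply. Case (a) also covers hard thresholding.

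**The growth factor of [1].** For $\mu=1.2$, the condition $\theta<1$ reads $p>1/6$. The image and video experiments in [1] with random masks all have $p\ge0.2$.

**The synthetic model of [1].** There $X=g_1g_2^*$ with Gaussian factors. The polar factors of the $g_i$ are independent of $\Sigma=(g_1^*g_1)^{1/2}(g_2^*g_2)^{1/2}$. With high probability $\kappa\le9$ and $\|X\|\le\frac94nn_3$. Conditioning on $\Sigma$, case (b) gives exact recovery up to tubal rank of order $n/\log(nn_3)$, for fixed $p>1/6$ and $\rho_0=O(1/(nn_3))$.

**Small sampling rates.** The choice $\mu=1+p/2$ gives $\theta\le1-p/2$. Case (a) then allows $p=n^{-c}$ for a small $c>0$, with polylogarithmic dependence on $\kappa$. Our bound on $C_1$ is not polynomial in $\Lambda$, so case (b) is a statement about fixed $p$ and bounded $\kappa$.

## VI. Conclusion

We have shown that the nonconvex ADMM of [1] converges linearly to the true tensor when $\mu(1-p)<1$, and that this range is sharp for stable convergence without rank overshoot. Two questions remain open. One is whether the nearly linear rank range holds for every incoherent tensor. The other is whether this algorithm succeeds at sampling rates close to $r/n$.

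## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** We have $1+\theta-p=(1+\mu)(1-p)$ and $(1+\mu)^2(1-p)<(1+\mu)^2/\mu<4\mu$. The characteristic roots of $\mathcal L$ are therefore complex conjugates of modulus $\sqrt\theta$. The impulse response at lag $j$ is at most $(j+1)\theta^{j/2}$, and
$$\sum_j(j+1)(\omega\sqrt\theta)^j\le16(1-\theta)^{-2}.$$
Treating the two initial values as inputs at times $\tau$ and $\tau+1$ gives the claim. ∎

**Lemma 2.** Identity (8) follows from $Z-\psi(Z)=Z\chi(Z)^*Z$, $Q_1^\perp X=0$ and $XQ_2^\perp=0$.

We use the divided-difference argument for singular value functions (see [16]). Let $\hat Z=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}$, and extend $h$ to an odd function. Then $h(\hat Z)$ is the dilation of $h(Z)$. For eigenpairs $(x,u)$ of $\hat Z$ and $(x',u')$ of $\hat Z'$,
$$u^*(h(\hat Z)-h(\hat Z'))u'=\frac{h(x)-h(x')}{x-x'}\,u^*(\hat Z-\hat Z')u'.\tag{9}$$
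When $x=x'$, both matrix elements vanish. In particular,
$$|h(Z)-h(Z')|\le\mathrm{Lip}(h)\,|Z-Z'|.\tag{10}$$
If $4Kb_t\ge1$, the bounds in (i) are trivial and (ii) follows from (10).

Suppose $4Kb_t<1$. By Weyl's inequality and admissibility, slice $k$ of $Z$ has exactly $r_k$ singular values above $1$, and they are at least $1/(2b_t)\ge2$. Thus $H$ and $Q_2$ have equal rank, and
$$\|H-Q_2\|=\|HQ_2^\perp\|\le2b_t\|ZQ_2^\perp\|\le2Kb_t.$$
The same bound holds for the left projector. Since $\|J-H\|\le2b_t$ and $\|\chi(Z)\|\le2b_t$, part (i) follows.

When $x,x'\in[-1,1]$, the quotient in (9) equals $1$ for $\psi$ and $0$ for $\chi$. For every other pair of eigenvalues it is at most $C_Lb_t$ in absolute value. This follows from the derivative bound if both are large and of equal sign, and from $|x-x'|\ge1/(4b_t)$ otherwise. Finally, the spectral projectors of $\hat Z$ and $\hat Z'$ for $[-1,1]$ are within $2Kb_t$ of $\mathrm{diag}(Q_1^\perp,Q_2^\perp)$. This proves (ii). ∎

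## Appendix B: Proofs of Propositions 1 and 2

**Proposition 1.** The right side of (6) has norm at most $2$, so Lemma 1 gives (i).

We next prove (iii) at time $t$, assuming that $D_0,\dots,D_t$ are admissible. Put
$$f_j=WF_j,\quad s_j=WS_j,\quad\eta=\max_{j\le t}|WN_jH_j|,\quad m=\max_{j\le t}|s_j|.$$
The initial values vanish because $W\bar X=0$. Since $J_j=H_jJ_j$, (5) gives
$$f_j=y_jJ_j,\qquad y_j=\theta f_{j-1}-ps_{j-1}-WN_jH_j.$$

*Early steps.* From $J_j^2\preceq J_j$ we get $|f_j|^2\le\mathrm{Re}\langle f_j,y_j\rangle$. Hence
$$2|f_j|^2\le\theta(|f_j|^2+|f_{j-1}|^2)-p(|s_j|^2-|s_{j-1}|^2-|f_j|^2)+2\eta|f_j|.$$
Let
$$\gamma=2-p-\theta,\qquad e_j^2=\gamma|f_j|^2+p|s_j|^2,\qquad\beta=\max\{1,\theta/\gamma\}.$$
Then $e_j^2\le\beta e_{j-1}^2+2\eta e_j/\sqrt\gamma$, so $e_j\le\sqrt\beta\,e_{j-1}+2\eta/\sqrt\gamma$. As $\gamma\ge1-\theta$, for any $\tau$ we obtain
$$|s_j|\lesssim\tau\beta^{\tau/2}\eta\qquad(j<\tau,\ j\le t).\tag{11}$$
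Note that $\beta\le\mu$ because $\gamma\ge1-p$, and that $\beta=1$ if $\theta\le1-p/2$.

*Late steps.* Lemma 2(i) gives $|f_j-y_jQ_2|\le4Kb_j(3m+\eta)$. Therefore
$$|f_jQ_2^\perp|\lesssim b_j(m+\eta),\qquad|(\mathcal Ls)_jQ_2|\lesssim\eta+b_jm.$$
Sum the first bound over $j\ge\tau$, and apply Lemma 1 to the second. With (11), this yields
$$m\le\Lambda^c\Big((1+\tau\beta^{\tau/2})\eta+m\sum_{j\ge\tau}b_j\Big),$$
where $c$ does not depend on $\tau$. Take the least $\tau$ with $\Lambda^c\sum_{j\ge\tau}b_j\le1/2$. By (7), $\mu^\tau\lesssim\kappa$ and $\tau\lesssim1$. Hence $\tau\beta^{\tau/2}\lesssim1$ under either convention for $\Lambda$, and $m\lesssim\eta$.

Now argue by induction on $j$. If $D_0,\dots,D_{j-1}$ are admissible, apply (iii) up to time $j-1$ with $W=u^*$, for all unit vectors $u$ satisfying $u^*\bar X=0$. By (5), $\|Q_1^\perp D_j\|\le K_1\epsilon$ for some $K_1\lesssim1$ independent of $j$. Transposition gives the bound on $D_jQ_2^\perp$. Finally, $Z_j=Q_1Z_j+Q_1^\perp D_j$. The first term has slice ranks at most $r_k$, and the second has norm at most $1/2$. So $D_j$ is admissible. ∎

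**Proposition 2.** (i) By (8), $|\mathcal T^\perp F_j|\le C\sqrt{nn_3}\,b_j$. Lemma 2(ii) with $D'=0$ gives
$$|\mathcal TP_{j+1}-\psi(\rho_jX)|\le C\sqrt{nn_3}\,b_j.$$
Regularity gives $|\psi(\rho_jX)-\psi(\rho_{j-1}X)|\le C\sqrt{nn_3}\,b_{j-1}^a$. Subtract consecutive instances of (6) and project onto $T$. For $j\ge1$,
$$(\mathcal L\,\mathcal TF)_j=-\mathcal{TGT}\big((1+\mu)F_{j-1}-\mu F_{j-2}\big)+O(\sqrt{nn_3}\,\mu^{-aj}).$$
Apply Lemma 1 with weight $\omega$. The first term on the right is absorbed, because $\omega\le\Lambda$ and $\|\mathcal{TGT}\|\le\Lambda^{-c}$.

(ii) Denote differences by a dot, and put $w_j=\sum_{0\le i\le j}b_i|\dot D_i|$. For $j<t$, Lemma 2(ii) gives $\dot F_j=\mathcal T\dot D_j+O(b_j|\dot D_j|)$. Hence $|\mathcal T^\perp\dot S_j|\le Cw_j$, and (5) gives
$$(\mathcal L\,\mathcal T\dot S)_j=-\mathcal{TGT}\dot B_j+O(d+w_j).$$
Lemma 1 and the same absorption yield $|\dot S_j|\le C(d+w_j)$ for $j<t$. By (5) again, $|\dot D_j|\le C(d+w_{j-1})$ for $j\le t$. Therefore
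$$d+w_j\le(1+Cb_j)(d+w_{j-1})\le d\exp\Big(C\sum_ib_i\Big)\le C'd.$$
This bounds all the differences except $\dot S_t$, which is then bounded by (10). ∎

## Appendix C: Proof of Theorem 1 in Case (a)

In both cases it suffices to show that
$$\|\mathcal GX\|\le\|X\|,\qquad\|\mathcal{TGT}\|\le\Lambda^{-c},\qquad\sup_t\|N_t\|\le\epsilon_*.\tag{12}$$
Indeed, Proposition 1 then gives conclusions (i) and (ii), which are immediate during the idle steps. For regular $\psi$, Proposition 2(i) shows that $F_t\to0$ and $S_t\to S_\infty$ linearly. By (5), $P_{t+1}=D_t-F_t$ converges linearly to $P_\star=-\Pi S_\infty$. Its tangent part is $\lim\psi(\rho_tX)$, and Proposition 1(ii) bounds its normal part.

Part (ii) of the next lemma is the usual tangent space estimate [4], [15]. Part (iii) is a tensor form of the spectral gap argument of [14].

**Lemma 3.** Fix $Y$ and $X$, with $\|Q_i\|_{\rm row}^2\le\alpha$ for $i=1,2$. Each of the following fails with probability at most $e^{-50\ell}$.

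(i) $\|\mathcal GY\|\le c\sqrt\ell\,(\|Y\|_{\rm row}+\|Y\|_{\rm col})+c\ell\|Y\|_\infty$.

(ii) $\|\mathcal{TGT}\|\le c(\sqrt{\alpha\ell}+\alpha\ell)$.

(iii) $\|\mathcal G(AB)\|\le c\sqrt{nn_3\ell}\,\|A\|_{\rm row}\|B\|_{\rm col}$ for all conformable $A,B$ simultaneously.

*Proof.* The slices of the coordinate tensor $e_{ijk}$ are unimodular multiples of $e_ie_j^*$. So (i) is Bernstein's inequality with $R=\|Y\|_\infty$ and $v=\max\{\|Y\|_{\rm row}^2,\|Y\|_{\rm col}^2\}$. Since $\|\mathcal Te_{ijk}\|_F^2\le2\alpha$, part (ii) is Bernstein's inequality with $R=v=2\alpha$.

For (iii), let $\Xi$ be the image of the all-ones tensor under $\mathcal G$. By (i), $\|\Xi\|\le c\sqrt{nn_3\ell}$. Slice $k$ of $\mathcal G(AB)$ is $n_3^{-1}\sum_l\bar\Xi_{k-l}\circ(\bar A_l\bar B_l)$, where $\circ$ is the entrywise product. Expand each $\bar A_l\bar B_l$ into outer products. The bilinear form of this slice at unit vectors $x,y$ is then at most
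$$\frac{\|\Xi\|}{n_3}\sum_l\|\mathrm{diag}(x)\bar A_l\|_F\,\|\bar B_l\,\mathrm{diag}(y)\|_F\le\|\Xi\|\,\|A\|_{\rm row}\|B\|_{\rm col},$$
by Cauchy–Schwarz and Parseval. ∎

Put $\alpha=\nu r/n$ and $\epsilon=\Lambda^{-c}\le\epsilon_*$, with $c$ large. We work on the events of Lemma 3(ii) and (iii). Since $X\ne0$, we have $\alpha\ge1/(nn_3)$. Thus
$$\alpha\ell\le\alpha^2nn_3\ell\le\Lambda^{-C_0}.$$
For large $C_0$ we get $\|\mathcal{TGT}\|\le\epsilon$. Writing $X=Q_1\cdot XQ_2$, we also get $\|\mathcal GX\|\le\|X\|$ and $\|N_0\|\le\epsilon$.

Suppose that $\|N_j\|\le\epsilon$ for $j\le t$. Put
$$m=\sqrt\alpha+\max_{-2\le j\le t}\|S_j\|_{\rm row}.$$
The operator $\mathcal G$ does not increase row norms. Hence, for $j\le t$, the row norms of $B_j$, $N_j$, $D_j$ and $Q_1^\perp D_j$ are $\lesssim m$. We need three further estimates.

First, (8) and Proposition 1 give $\|\mathcal T^\perp F_j\|_{\rm row}\lesssim b_j\epsilon m$. Summing,
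$$\|B_jQ_2^\perp\|_{\rm row}\le\|Q_1B_j\|_{\rm row}+\|\mathcal T^\perp B_j\|_{\rm row}\lesssim\sqrt\alpha+\epsilon m.$$

Second, $AQ_2\in T$ and $(\mathcal TA)Q_2=AQ_2$ for every $A$. Both $\mathcal G$ and right multiplication act separately on each horizontal slice. Applying $\|\mathcal{TGT}\|\le\epsilon$ to one such slice at a time gives
$$\|\mathcal G(B_jQ_2)Q_2\|_{\rm row}\lesssim\epsilon m.$$

Third, $H_j\preceq Z_j^*Z_j$ gives $\|Q_2^\perp H_j\|\le\|D_jQ_2^\perp\|\lesssim\epsilon$.

Combining the three,
$$\|Q_1^\perp N_jH_j\|_{\rm row}\le\sqrt\alpha\,\epsilon+\|N_jQ_2\|_{\rm row}+\|N_j\|_{\rm row}\|Q_2^\perp H_j\|\lesssim\sqrt\alpha+\epsilon m.$$
Apply Proposition 1(iii) with $W=n_3^{-1/2}(I_{n_3}\otimes e_i^*)\bar Q_1^\perp$ for each $i$. Since $\|Q_1S_j\|_{\rm row}\lesssim\sqrt\alpha$, we obtain $m\lesssim\sqrt\alpha+\epsilon m$. By the choice of $\epsilon$, this gives $m\lesssim\sqrt\alpha$. The same argument applies to column norms.

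Finally, write
$$B_{t+1}=Q_1\cdot B_{t+1}+(Q_1^\perp B_{t+1})\cdot Q_2+\sum_{j=0}^t\mathcal T^\perp F_j+\mu\mathcal T^\perp F_t.$$
Apply Lemma 3(iii) to each product, using (8) for the terms $\mathcal T^\perp F_j$. By (7), $\|N_{t+1}\|\lesssim\alpha\sqrt{nn_3\ell}$. This is at most $\epsilon$ for large $C_0$, and induction proves (12). ∎

## Appendix D: Proof of Theorem 1 in Case (b)

Lemma 3(iii) is too wasteful here. We fix $\Omega$, show that the scaled errors are Lipschitz functions of the Gaussian factors, and decouple them with the following consequence of the Maurey–Pisier inequality.

**Lemma 4.** Let $A,A'$ be centered 1-Lipschitz maps of the same standard Gaussian vector into Euclidean spaces. Let $\xi,\xi'$ be independent standard Gaussian vectors in those spaces. For a linear map $\Phi$ and a bilinear map $\Psi$ into a normed space,
$$\mathbb E\|\Phi(A)\|\le\tfrac\pi2\mathbb E\|\Phi(\xi)\|,\qquad\mathbb E\|\Psi(A,A')-\mathbb E\Psi(A,A')\|\le\tfrac{\pi^2}2\mathbb E\|\Psi(\xi,\xi')\|.$$

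*Proof.* Given $g$, the vector $\mathrm dA(g)g'$ is Gaussian with covariance at most $I$. Adding an independent centered Gaussian vector makes it standard. By Jensen's inequality, this can only increase the expectation of a seminorm. The first bound now follows from the Maurey–Pisier inequality.

The same argument and the product rule bound the second left side by
$$\tfrac\pi2\big(\mathbb E\|\Psi(\xi,A')\|+\mathbb E\|\Psi(A,\xi')\|\big),$$
with $\xi,\xi'$ independent of $g$. Apply the first bound to each term, conditionally on $\xi$ or $\xi'$. ∎

**Step 1: Initial events.** Put $\delta=\sqrt{(r+\ell)\ell/n}$, $g=(g_1,g_2)$ and $\Gamma_i=g_i/\sqrt{n_in_3}$. The slices of $\Gamma_i$ are real or complex Gaussian matrices with entry variance $1/n_i$. Except with probability $ce^{-50\ell}$, their singular values lie in $[1/2,3/2]$ and $\|\Gamma_i\|_{\rm row}^2\le C(r+\ell)/n$. In that case $\|Q_i\|_{\rm row}\le2\|\Gamma_i\|_{\rm row}$.

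Lemma 3(i) and (ii) then give, again except with probability $ce^{-50\ell}$,
$$\|\mathcal{TGT}\|\le C\delta,\qquad\|\mathcal GX\|\le C\delta\|X\|,\qquad\|\mathcal G(\Gamma_1\Gamma_2^*)\|\le C\delta.\tag{13}$$
Since $\mathbb E|\Gamma_1\Gamma_2^*|^2=rn_3\le e^\ell$, Cauchy–Schwarz gives
$$\mathbb E\big(\|\mathcal G(\Gamma_1\Gamma_2^*)\|-C\delta\big)_+\le ce^{-24\ell}.$$
By Markov's inequality, all $\Omega$ outside a set of probability $ce^{-23\ell}$ satisfy
$$\mathbb E_g\|\mathcal G(\Gamma_1\Gamma_2^*)\|\le C\delta.\tag{14}$$

Fix such an $\Omega$. For a constant $C_2$ to be chosen, define
$$\epsilon_t=C_2\Big(\delta+\sum_{0\le j<t}b_j\epsilon_j\Big).$$
This sequence is nondecreasing and at most $C_2\delta\exp(C_2\sum b_j)$. It is therefore at most $\epsilon_*/2$ when $C_1$ is large.

Let $\mathcal A_t$ be the set of $g$ for which the singular value bounds and (13) hold, and $\|N_j\|\le\epsilon_j$ for $0\le j\le t$. The condition at $j=0$ follows from (13). Changing the sign of $g_1$ or $g_2$ negates $X$ and all iterates, so $\mathcal A_t$ is invariant under both sign changes.

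**Step 2: Lipschitz dependence.** Take $g,g'\in\mathcal A_t$, and put $d=\|g-g'\|_F/\sqrt n$. From now on, Lipschitz constants refer to this distance and to the norm $|\cdot|$. By (10) with $h(x)=\min\{2x,1\}$, we have $|U-U'|+|V-V'|\le Cd$.

There is an orthogonal tensor $O_1$ with $O_1U'=U$ and $|O_1-I|\le Cd$. To see this, consider
$$Y=UU'^*+(I-UU^*)(I-U'U'^*).$$
It satisfies $YU'=U$ and $|Y-I|\le2|U-U'|$, and it maps the orthogonal complement of $U'$ into that of $U$. Let $O_1$ be a unitary polar factor of $Y$, chosen slice by slice with conjugate symmetry. Then $O_1U'=U$. A polar factor is a nearest unitary, so $|O_1-Y|\le|I-Y|$. Define $O_2$ from $V,V'$ in the same way.

The map $\mathcal OA=O_1AO_2^*$ sends $X'$ to $X$, commutes with $\psi$, and satisfies
$$|\mathcal OA-A|\le Cd\|A\|.\tag{15}$$
Apply $\mathcal O$ to the run generated by $g'$, and mark the result with a tilde. It satisfies (5) with error
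$$|\mathcal ON_j'-\mathcal G\mathcal OB_j'|\le|\mathcal ON_j'-N_j'|+|B_j'-\mathcal OB_j'|\le Cd.$$
Proposition 2(ii) gives $|D_j-\tilde D_j|+|S_j-\tilde S_j|\le Cd$ for $j\le t$. By (15), $B_{t+1}$ is $C$-Lipschitz on $\mathcal A_t$.

In (8), the two outer factors have norm at most $K_1\epsilon_j$. Changing the three factors one at a time and using Lemma 2 gives
$$|\mathcal T^\perp F_j-\mathcal T^\perp\tilde F_j|\le Cb_j\epsilon_jd.$$
Moreover, $\mathcal T^\perp\tilde F_j=\mathcal O(\mathcal T'^\perp F_j')$ and $\|\mathcal T'^\perp F_j'\|\le Cb_j\epsilon_j^2$. By (15) again, the map $g\mapsto\mathcal T^\perp B_{t+1}$ has Lipschitz constant at most $C\sum_{j\le t}b_j\epsilon_j$ on $\mathcal A_t$.

**Step 3: Decoupling.** On $\mathcal A_t$, write
$$N_{t+1}=\mathcal G(UA_1^*)+\mathcal G(A_2V^*)+A_3,$$
where
$$A_1=(\mathcal TB_{t+1})^*U,\qquad A_2=(I-UU^*)(\mathcal TB_{t+1})V,\qquad A_3=\mathcal G\mathcal T^\perp B_{t+1}.$$
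The maps $U,V,A_1,A_2$ are $C$-Lipschitz and have spectral norm at most $C$. Their parities are as follows:

- $U$ and $A_2$ are odd in $g_1$ and even in $g_2$;
- $V$ and $A_1$ are even in $g_1$ and odd in $g_2$;
- $A_3$ is odd in each variable.

Extend all five maps from $\mathcal A_t$ by Kirszbraun's theorem. Project the first four onto the spectral norm ball of radius $C$. Then average each over the four sign changes, with the signs given by its parity. These operations preserve the Lipschitz bounds and the values on $\mathcal A_t$. By parity, the five extensions and the products $UA_1^*$ and $A_2V^*$ are centered.

A $C$-Lipschitz map in our convention has constant $C/\sqrt{nn_3}$ for the entrywise Euclidean norms. Lemma 4 and (14) therefore give
$$\mathbb E\|\mathcal G(UA_1^*)\|+\mathbb E\|\mathcal G(A_2V^*)\|\le C\delta.$$
A standard Gaussian $n_1\times n_2\times n_3$ tensor has expected spectral norm at most $c\sqrt{nn_3}$, because $\ell\le n$. So Lemma 4 also gives
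$$\mathbb E\|A_3\|\le C\sum_{j\le t}b_j\epsilon_j.$$

The two products are $C$-Lipschitz, since their factors are bounded in spectral norm. By Gaussian concentration, except with probability $3e^{-50\ell}$, each of the three norms exceeds its mean by at most $c\sqrt{\ell/n}$ times its Lipschitz constant. Outside this event, on $\mathcal A_t$,
$$\|N_{t+1}\|\le C\Big(\delta+\sum_{j\le t}b_j\epsilon_j\Big).$$
The constant depends on neither $t$ nor $C_2$, because we only used that $\epsilon_j$ is nondecreasing and at most $\epsilon_*$. Taking $C_2\ge C$ yields
$$\mathbb P_g(\mathcal A_t\setminus\mathcal A_{t+1})\le3e^{-50\ell}.$$

**Step 4: All remaining steps.** Put $t_1=\lceil C_3\ell\rceil$ with $C_3$ large. For large $C_1$ we have $t_1\le n$. By Steps 1 and 3, $g\in\mathcal A_{t_1}$ with joint probability at least $1-(nn_3)^{-10}$.

On this event, suppose that $t\ge t_1$ and $\|N_j\|\le\epsilon_*$ for $j\le t$. Proposition 2(i) gives
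$$\|N_{t+1}\|\le\|N_{t_1}\|+|B_{t+1}-B_{t_1}|\le\epsilon_*/2+C\sqrt{nn_3}\,\omega^{-t_1}\le\epsilon_*.$$
Induction proves (12). ∎

## Appendix E: Proof of Theorem 2

(i) We work on the event (12) and take $s$ beyond the idle steps. The perturbed run satisfies (5), except for the single error $\rho_s\Pi^cA$ at time $s$. If it is admissible before time $t$, Proposition 2(ii) gives
$$|D_t-\tilde D_t|\le C\rho_s|A|.$$
For small $|A|$ this is at most $1/2$, uniformly in $t$. Then $\|\tilde D_t\|\le K+1$ and $\|Q_1^\perp\tilde D_t\|\le1$, so $\tilde D_t$ is admissible. By induction, the rank bound holds at all later times and $\tilde F_t$ is bounded. Hence $A\in\mathcal R_s$.

(ii) Here constants may depend on all the data, but not on $s$ or $t$. Let $A,A'\in\mathcal R_s$. Both runs converge to $X$, so summing (3) and using (2) gives
$$|D_t|\le\sqrt{nn_3}\Big(1+\frac\mu{\mu-1}\Big)\qquad(t\ge s).$$
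Since $x-\psi(x)>0$ for $x>1$, the rank assumption makes both runs admissible with this bound. Lemma 2 applies, as its proof does not use $\theta<1$.

Denote differences by a dot. Set $\dot S_{s-1}=0$ and $\dot F_{s-1}=-\dot S_{s-2}=\rho_{s-1}(A-A')$. Put
$$m=\sup_{t\ge s}|\dot D_t|<\infty,\qquad\beta_s=\sum_{t\ge s}b_t.$$
For $t\ge s$,
$$\dot D_t=\mu\Pi^c\dot F_{t-1}-\Pi\dot S_{t-1},\qquad\dot F_t=\mathcal T\dot D_t+O(b_tm).\tag{16}$$
Thus $|\mathcal T^\perp\dot S_t|\le C\beta_sm$.

By hypothesis, every eigenvalue $p'$ of $\mathcal T\Pi\mathcal T$ on $T$ lies in $(0,1-1/\mu)$. In particular, $\Pi$ is injective on $T$. Since $\Pi\dot S_{t-1}=-\Pi\dot D_t$, the sequence $\mathcal T\dot S_t$ is bounded. By (16), its coordinate $z_t$ along an eigenvector satisfies
$$z_t-(1+\mu)(1-p')z_{t-1}+\mu(1-p')z_{t-2}=O(\beta_sm)\qquad(t\ge s).$$

The characteristic roots have positive sum and product $\mu(1-p')>1$, and the characteristic polynomial equals $p'>0$ at $1$. Both roots therefore lie outside the closed unit disc, whether they are real or complex. A bounded solution is then a convolution of the future right sides with a summable kernel. This gives $\sup_{t\ge s-2}|z_t|\le C\beta_sm$.

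By (16), $m\le C\beta_sm$. Since $\beta_s\to0$, we have $m=0$ for large $s$. Then $\mathcal T\dot S_{s-2}=0$, which means $A=A'$. ∎
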